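# Turnpike Time for Strongly Convex Lipschitz Discrete-Time Control Systems: The Effect of Dimension

Claude

*Autonomous unpublished manuscript*

We consider discrete-time optimal control problems with fixed endpoints on the unit ball of a Hilbert space of dimension $d\le\infty$. The cost is $w(x,y)+\|x\|^2+\|y\|^2$, where $w$ is convex and 1-Lipschitz in each variable. We ask how large $N$ must be for every solution $\{x_i\}_{i=0}^n$ to lie within $\epsilon$ of the turnpike when $N\le i\le n-N$. We construct examples which require $N\ge c\epsilon^{-\alpha_d}$, where $\alpha_\infty=2$ and $\alpha_d=2\kappa/(\kappa+2)$, $\kappa=\max\{2,\lceil d/2\rceil\}$. A generic cost of this class requires at least this exponent along a sequence $\epsilon\to0$. For $d\notin\{4,6,8,10\}$ the lower bound is optimal up to a factor $\log^2(1/\epsilon)$. For $d=\infty$ and for odd $d\ge11$ it is optimal up to a constant.

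*Keywords:* Turnpike property, strongly convex function, lower bound, almost period, generic function

*2020 Mathematics Subject Classification:* 49J99, 90C25, 91B62

## 1. Introduction

Let $H$ be a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$ and let $K$ be its closed unit ball. We write $\mathfrak S$ for the set of functions $v:K\times K\to R^1$ with the following property.

**Assumption 1.1.** $v(x,y)=w(x,y)+\|x\|^2+\|y\|^2$, where $w$ is convex and
$$|w(x,y)-w(x',y')|\le\|x-x'\|+\|y-y'\|,\quad x,y,x',y'\in K.$$

With the uniform metric, $\mathfrak S$ is complete. For $v\in\mathfrak S$ the problem
$$\sum_{i=0}^{n-1}v(x_i,x_{i+1})\to\min,\qquad \{x_i\}_{i=0}^n\subset K,\quad x_0=y,\ x_n=z \tag{P}$$
has a unique solution, and $x\mapsto v(x,x)$ has a unique minimizer $y_v\in K$.

Zaslavski [13] studied (P) for bounded uniformly continuous convex costs on any closed bounded convex subset of a Banach space. He proved that for a generic cost all approximate solutions are $\epsilon$-close to $y_v$, except during the first and last $N$ steps. Earlier theorems relied mostly on strict convexity and finite dimension, while his argument does not see the dimension. We ask how small $N$ can be made, and how much a dimension-free estimate must lose.

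No bound on $N$ is uniform over his generic set, because that set contains costs arbitrarily close to $\|x-y\|$. Assumption 1.1 supplies a normalization by fixing the modulus of continuity and the modulus of convexity. It imposes no smoothness.

Under smoothness and nondegeneracy assumptions the approach to the turnpike is exponential (see Araujo and Scheinkman [1], Trélat and Zuazua [12], and Sun and Yuan [10]). For nonsmooth problems the classical tools are supporting prices and value losses (McKenzie [6]), and the monotonicity of the pairing between price differences and state differences (Rockafellar [9], Cass and Shell [3]). Montrucchio [7] proved discounted turnpike theorems under curvature assumptions without differentiability. Gugat [4] obtained algebraic interior decay in integral norms, and Zuyev and Trélat [14] obtained polynomial estimates for infinite dimensional oscillating systems.

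The classical tools give $N=O(\epsilon^{-2})$ on $\mathfrak S$, and we claim no novelty for this estimate. We show that it is sharp in infinite dimension and in no finite dimension, and we find the correct exponent in all but four dimensions. We know of no earlier result of this kind for (P). An analogous question for the subgradient method is treated in [2].

Our examples are maxima of affine functions fitted to a prescribed path, a standard device in optimization lower bounds [8, 11]. The path stays at distance of order $1/n$ from the turnpike, and its direction records the time like the hands of a clock. At time $n/2$ this weak signal forces a much larger excursion. The upper bound shows that every optimal path has many almost periods, so that no substantially better clock exists.

For $v\in\mathfrak S$ and $\epsilon>0$ let $N(v,\epsilon)$ be the least integer $N\ge1$ such that, for all $n\ge2N$ and $y,z\in K$, the solution of (P) satisfies
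$$\|x_i-y_v\|\le\epsilon,\quad i=N,\dots,n-N.$$
Any $N$ for which the conclusion of [13, Theorem 1.3] holds at $v$ is at least $N(v,\epsilon)$. Conversely, by (2.2) below, a $\delta$-approximate solution stays within $(\delta/2)^{1/2}$ of the exact one. It therefore suffices to study exact solutions. Put
$$N_d(\epsilon)=\sup\{N(v,\epsilon):v\in\mathfrak S\},$$
$$\kappa_d=\max\{2,\lceil d/2\rceil\},\quad \alpha_d=\frac{2\kappa_d}{\kappa_d+2}\quad(d<\infty),\qquad \alpha_\infty=2.$$

| $d$ | 1–4 | 5, 6 | 7, 8 | 9, 10 | 11, 12 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha_d$ | 1 | 6/5 | 4/3 | 10/7 | 3/2 | 2 |

Throughout, $c$ and $C$ are positive constants depending only on $d$, and $a\lesssim b$ means $a\le Cb$.

**Theorem 1.2.** *For every $d$ and all sufficiently small $\epsilon>0$, $N_d(\epsilon)\ge c\,\epsilon^{-\alpha_d}$.*

**Theorem 1.3.** *For every $d$ there is a dense $G_\delta$ set $\mathfrak F\subset\mathfrak S$ such that*
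$$\limsup_{\epsilon\to0}\frac{\log N(v,\epsilon)}{\log(1/\epsilon)}\ge\alpha_d,\quad v\in\mathfrak F.$$

**Theorem 1.4.** *Let $\epsilon\in(0,1/2)$.*

(i) *If $d=\infty$, or if $d\ge11$ is odd, then $N_d(\epsilon)\le C\epsilon^{-\alpha_d}$.*

(ii) *If $d\notin\{4,6,8,10\}$, then $N_d(\epsilon)\le C\epsilon^{-\alpha_d}\log^2(1/\epsilon)$.*

(iii) *If $d\in\{4,6,8,10\}$, then $N_d(\epsilon)\le C\epsilon^{-\alpha_{d+1}}$.*

Thus equality holds in Theorem 1.3 when $d\notin\{4,6,8,10\}$. In the four remaining dimensions we only locate the exponent in $[\alpha_d,\alpha_{d+1}]$. We do not know whether a logarithm is needed in (ii).

## 2. Preliminary results

We extend $w$ to $H\times H$ by the formula $\inf\{w(x',y')+\|x-x'\|+\|y-y'\|:x',y'\in K\}$. The extension is convex and 1-Lipschitz in each variable.

**Proposition 2.1.** *Let $v\in\mathfrak S$ and let $\{x_i\}_{i=0}^n$ solve (P).*

(i) *There are $p_0,\dots,p_n\in H$ with $\|p_i\|\le3$ such that for $0\le i<n$ and $x,y\in K$*
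$$v(x,y)\ge v(x_i,x_{i+1})+\langle p_i,x-x_i\rangle-\langle p_{i+1},y-x_{i+1}\rangle+\|x-x_i\|^2+\|y-x_{i+1}\|^2. \tag{2.1}$$

(ii) *We have $\|y_v\|\le1/2$, and there is $(a,b)\in\partial w(y_v,y_v)$ with $a+b+4y_v=0$. Inequality (2.1) also holds with $x_i,x_{i+1}$ replaced by $y_v$ and $p_i,p_{i+1}$ replaced by $\bar p=a+2y_v$.*

**Proof.** The subdifferential sum rule gives $(a_i,b_i)\in\partial v(x_i,x_{i+1})$ such that $-(a_i+b_{i-1})$ belongs to the normal cone of $K$ at $x_i$ for $0<i<n$. Here $\|a_i\|,\|b_i\|\le3$. Put $p_i=a_i$ for $i<n$ and $p_n=-b_{n-1}$. Then $\langle b_i,y-x_{i+1}\rangle\ge-\langle p_{i+1},y-x_{i+1}\rangle$ for $y\in K$, and (2.1) follows from strong convexity.

Likewise $-(a+b+4y_v)$ is normal to $K$ at $y_v$ for some $(a,b)\in\partial w(y_v,y_v)$. A normal vector is a nonnegative multiple of $y_v$, so $4\|y_v\|\le\|a+b\|\le2$. Hence $y_v$ is an interior point and the normal vector is zero. This gives (ii). □

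Summing (2.1), we see that every sequence $\{y_i\}\subset K$ with the same endpoints satisfies
$$\sum v(y_i,y_{i+1})\ge\sum v(x_i,x_{i+1})+2\sum\|y_i-x_i\|^2. \tag{2.2}$$
Also $v(y,y)\ge v(y_v,y_v)+2\|y-y_v\|^2$. Consequently $y_v$, and the solution of (P) for fixed $n,y,z$, depend continuously on $v$.

**Proposition 2.2.** *Let real numbers $\beta_a$ and $u_a\ge0$, $|a|\le N$, satisfy $|\beta_a|\le6u_a$ and $\beta_a-\beta_{a+1}\ge u_a^2+u_{a+1}^2$. Then $|\beta_0|\le36/N$.*

**Proof.** If $\beta_0>0$, then for $a<0$ we have $\beta_a\ge\beta_{a+1}>0$ and
$$\beta_{a+1}^{-1}-\beta_a^{-1}\ge(\beta_a-\beta_{a+1})\beta_a^{-2}\ge1/36.$$
Sum over $a=-N,\dots,-1$. If $\beta_0<0$, apply this argument to $-\beta_{-a}$ and $u_{-a}$. □

**Proposition 2.3.** *Let $F_0,\dots,F_3,G_0,\dots,G_3$ be real, let $S=(\max|F_j|\max|G_i|)^{1/2}$ and $\eta\ge0$, and assume that*
$$|G_iF_j-G_{i+1}F_{j+1}|\le\eta(S+\eta),\quad 0\le i,j\le2.$$
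*Then, with an absolute constant $C$,*
$$2|(F_0+F_1)(G_0+G_1)|^{1/2}\le\Big|\sum_{j=0}^3F_j\sum_{i=0}^3G_i\Big|^{1/2}+C\eta.$$

**Proof.** The left side is at most $4S$, so we may assume $\eta<S$. After rescaling, $\max|F_j|=\max|G_i|=1$ and $\eta<1$. Choose $i\le2$ with $\max\{|G_i|,|G_{i+1}|\}=1$.

Suppose that $|G_{i+1}|=1$ and put $z=G_i/G_{i+1}\in[-1,1]$. Then $F_{j+1}=zF_j+O(\eta)$ for all $j\le 2$. Since $\max|F_j|=1$, this gives $F_j=\pm z^j+O(\eta)$ with a common sign. The hypothesis with $j=0$ now gives $G_t=zG_{t+1}+O(\eta)$ for all $t\le2$, whence $G_t=\pm z^{3-t}+O(\eta)$ with a common sign. If instead $|G_i|=1$, we put $z=G_{i+1}/G_i$, use $j=2$, and obtain the same formulas with $F$ and $G$ interchanged.

In either case each of the three numbers
$$|F_0+F_1|+|G_0+G_1|,\qquad \Big|\sum F_j\Big|,\qquad \Big|\sum G_i\Big|$$
equals $(1+z)(1+z^2)+O(\eta)$. The inequality $2\sqrt{st}\le s+t$ finishes the proof. □

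## 3. Proof of Theorems 1.2 and 1.3

**Lemma 3.1.** *Let $\lambda>0$, $\theta\in[0,1]$ and $n=2\tau$, where $\tau\ge1$ is an integer. Let $\omega_0,\dots,\omega_n$ be unit vectors such that the numbers $h_{ij}=1-\langle\omega_i,\omega_j\rangle$ satisfy*
$$h_{i+1,j+1}\le e^{1/n}h_{ij}\quad(0\le i,j<n),\qquad h_{ij}\ge\theta^2\quad(i\ne j). \tag{3.1}$$
*Let $\omega_*$ be a unit vector orthogonal to all $\omega_i$ (if $\theta=0$, take $\omega_*=0$ instead). Set*
$$s=\lambda/n,\qquad \eta=\tfrac12\lambda\theta n^{-1/2},\qquad \bar x_i=s\omega_i+\delta_{i\tau}\eta\,\omega_*,$$
*where $\delta_{i\tau}$ is the Kronecker symbol. Then there is a convex function $\bar w:H\times H\to[0,\infty)$, $16\lambda$-Lipschitz in each variable and vanishing at $(0,0)$, such that $\{\bar x_i\}$ minimizes*
$$\sum_{i=0}^{n-1}\big[\bar w(y_i,y_{i+1})+\|y_i\|^2+\|y_{i+1}\|^2\big] \tag{3.2}$$
*among all sequences in $H$ with the same endpoints.*

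**Proof.** Put $\beta_n=0$ and, for $i=n-1,\dots,0$,
$$\beta_i'=\beta_{i+1}+4s,\qquad \beta_i=e^{1/n}\beta_i'+\lambda\delta_{i\tau}.$$
Then $0<\beta_i'\le\beta_i\le e(4sn+\lambda)<14\lambda$. Define
$$\Lambda_i(x,y)=\beta_i(\langle\omega_i,x\rangle-s)-\beta_i'(\langle\omega_{i+1},y\rangle-s)+4\eta\,\delta_{i\tau}(\eta-\langle\omega_*,x\rangle),$$
$$\bar w=\max\{0,\Lambda_0,\dots,\Lambda_{n-1}\}.$$
The Lipschitz bound holds because $4\eta\le2\lambda$. Since $4\eta^2=\lambda s\theta^2\le\lambda s$,
$$\Lambda_i(0,0)=-s(\beta_i-\beta_i')+4\eta^2\delta_{i\tau}\le0,$$
so $\bar w(0,0)=0$. We have $\Lambda_i(\bar x_i,\bar x_{i+1})=0$. For $j\ne i$, (3.1) gives
$$\Lambda_i(\bar x_j,\bar x_{j+1})=-s(\beta_ih_{ij}-\beta_i'h_{i+1,j+1})+4\eta^2\delta_{i\tau}\le\lambda s\,\delta_{i\tau}(\theta^2-h_{ij})\le0.$$
Hence $\bar w(\bar x_i,\bar x_{i+1})=\Lambda_i(\bar x_i,\bar x_{i+1})$ for every $i$.

Replace $\bar w$ by $\Lambda_i$ in the $i$-th term of (3.2). The result is a minorant of (3.2) which is exact at $\{\bar x_i\}$. For $0<i<n$ the linear coefficient of $y_i$ in this minorant is
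$$(\beta_i-\beta_{i-1}')\omega_i-4\eta\,\delta_{i\tau}\omega_*=-4\bar x_i.$$
With the endpoints fixed, the minorant therefore equals $2\sum\|y_i-\bar x_i\|^2$ plus a constant. This proves the lemma. □

**Lemma 3.2.** *Let $Q\ge2$ be even. Put $n=Q^{\kappa_d}$ if $5\le d<\infty$, and $n=Q$ otherwise. The number $\theta$ and the vectors in Lemma 3.1 can be chosen so that*
$$\|\bar x_{n/2}\|\ge c\lambda n^{-1/\alpha_d},\qquad \max_i\|\bar x_i\|\le2\lambda n^{-1/2}.$$

**Proof.** The second inequality holds for any choice. If $d\le4$, take all $\omega_i$ equal and $\theta=0$. If $d=\infty$, take $\omega_0,\dots,\omega_n,\omega_*$ orthonormal and $\theta=1$.

Let $5\le d<\infty$ and $m=\kappa_d-1\ge2$. Then $2m+1\le d$, so $H$ contains $\mathbb C^m\times R^1$ as a real Euclidean subspace. Let $\omega_*$ span the last factor. Put $\varphi_j=\pi/4+j/(2n)$ and
$$a_1(j)=\sqrt2\cos\varphi_j,\qquad a_2(j)=\sqrt2\sin\varphi_j,\qquad a_l(j)=1\quad(3\le l\le m),$$
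$$\omega_j=m^{-1/2}\Big(a_l(j)\exp\big(2\pi\sqrt{-1}\,j/Q^l\big)\Big)_{l=1}^m,\quad 0\le j\le n.$$
These are unit vectors. With $k=i-j$,
$$m\,h_{ij}=2\Big(1-\cos\frac{k}{2n}\Big)+\sum_{l=1}^ma_l(i)a_l(j)\Big(1-\cos\frac{2\pi k}{Q^l}\Big). \tag{3.3}$$
As $\varphi_j\in[\pi/4,\pi/4+1/2]$, we have $a_l(j)\ge1/3$ and $a_l(j+1)\le e^{1/(2n)}a_l(j)$. This gives the first condition in (3.1).

Let $k\ne0$. If $Q^m$ divides $k$, then $|k|/n\ge1/Q$, and the first term of (3.3) is at least $1/(8Q^2)$. Otherwise let $l\le m$ be the least index for which $Q^l$ does not divide $k$. Then $k/Q^l$ is at distance at least $1/Q$ from the integers, and the $l$-th term of the sum is at least $8/(9Q^2)$.

Thus (3.1) holds with $\theta=(8m)^{-1/2}Q^{-1}$, and
$$\|\bar x_{n/2}\|\ge\eta=c\lambda n^{-1/2-1/\kappa_d}=c\lambda n^{-1/\alpha_d}.\qquad\square$$

**Proof of Theorem 1.2.** Apply Lemmas 3.1 and 3.2 with $\lambda=1/16$, and let $v=\bar w+\|x\|^2+\|y\|^2$. Then $v\in\mathfrak S$, $y_v=0$, and $\{\bar x_i\}\subset K$ solves (P). Therefore $N(v,\epsilon)>n/2$ whenever $\epsilon<c\lambda n^{-1/\alpha_d}$. Consecutive values of $n$ in Lemma 3.2 have bounded ratios, and the theorem follows. □

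**Proof of Theorem 1.3.** For an integer $q\ge1$ let $\mathfrak U_q$ be the set of $v\in\mathfrak S$ for which some solution of (P), with an even $n\ge q$, satisfies
$$\|x_{n/2}-y_v\|>n^{-1/\alpha_d-1/q}.$$
Then $N(v,n^{-1/\alpha_d-1/q})>n/2$, so every $v\in\mathfrak F=\bigcap_q\mathfrak U_q$ has the required property. The set $\mathfrak U_q$ is open by the remark after (2.2). By the Baire theorem it remains to show that it is dense.

The functions $v\in\mathfrak S$ for which $w$ has Lipschitz constant less than $1$ on $K\times K$ in each variable are dense. Fix such a $v$, and let $t>0$ be so small that this constant is at most $1-t$. Take $(a,b)$ from Proposition 2.1(ii). Since $y_v$ is an interior point, $\|a\|,\|b\|\le1-t$. Take $\bar w$ and $\{\bar x_i\}$ from Lemmas 3.1 and 3.2 with $\lambda=t/16$, and set
$$w_1(x,y)=w(y_v,y_v)+\langle a,x-y_v\rangle+\langle b,y-y_v\rangle+t+\bar w(x-y_v,y-y_v),$$
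$$u(x,y)=\max\{w(x,y),w_1(x,y)\}+\|x\|^2+\|y\|^2.$$
Then $u\in\mathfrak S$ and $0\le u-v\le4t$. The maximum equals $w_1$ whenever $\|x-y_v\|,\|y-y_v\|\le t/4$.

Up to a constant, the minorant $w_1+\|x\|^2+\|y\|^2$ of $u$ equals
$$\langle\bar p,x-y\rangle+\bar w(x-y_v,y-y_v)+\|x-y_v\|^2+\|y-y_v\|^2.$$
The first term vanishes on the diagonal and telescopes along paths. Hence $y_u=y_v$, and for large $n$ the sequence $\{y_v+\bar x_i\}$ solves (P) for $u$. Since $c\lambda>n^{-1/q}$ for large $n$, we obtain $u\in\mathfrak U_q$. As $t$ is arbitrarily small, $\mathfrak U_q$ is dense. □

## 4. Proof of Theorem 1.4

Let $N\ge2$ and $v\in\mathfrak S$. Consider a solution of (P) and a time at distance at least $9N$ from both ends. We renumber the solution so that this time is $0$.

We replace $x_i$ by $x_i-y_v$, $p_i$ by $p_i-\bar p$, and $v(x,y)$ by
$$v(x+y_v,y+y_v)-v(y_v,y_v)-\langle\bar p,x-y\rangle.$$
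This preserves (2.1). Now $v(0,0)=0$, $v(x,y)\ge\|x\|^2+\|y\|^2$ and $\|p_i\|,\|p_i-p_j\|\le6$. Our task is to estimate $\|x_0\|$. Put
$$\ell_i=v(x_i,x_{i+1}),\qquad D_{ij}=\langle p_i,x_j\rangle-\langle p_{i+1},x_{j+1}\rangle,$$
$$E_{ij}=\ell_j-\ell_i+D_{ii}-D_{ij},\qquad B_{ij}=\langle p_i-p_j,x_i-x_j\rangle.$$
Testing (2.1) at $(0,0)$ and at $(x_j,x_{j+1})$, we get
$$\|x_i\|^2+\|x_{i+1}\|^2\le\ell_i\le D_{ii},\qquad D_{ij}\le D_{ii}+D_{jj}, \tag{4.1}$$
$$E_{ij}\ge\|x_i-x_j\|^2+\|x_{i+1}-x_{j+1}\|^2,\qquad E_{ij}+E_{ji}=B_{ij}-B_{i+1,j+1}. \tag{4.2}$$
Proposition 2.2 applies to the sequences $a\mapsto\langle p_{i+a},x_{i+a}\rangle$ and $a\mapsto B_{i+a,j+a}$. It yields
$$|B_{ij}|\le\frac{36}N\quad(|i|,|j|\le8N),\qquad \sum_{i=-8N}^{8N}\|x_i\|^2\le\sum_{i=-8N}^{8N-1}D_{ii}\le\frac{72}N. \tag{4.3}$$
In particular $N_d(\epsilon)\le9\lceil72\epsilon^{-2}\rceil$, which settles the case $d=\infty$. From now on $d<\infty$.

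The matrix $\langle p_i,x_j\rangle$ has rank at most $d$ and is nearly constant along its diagonals. The next lemma splits it into $d$ slowly modulated exponentials, in the spirit of Kronecker's theorem on Hankel matrices of finite rank. We write $(Tf)_j=f_{j+1}$ and $\|f\|_1=\sum_{j\in\mathbb Z}|f_j|$.

**Lemma 4.1.** *There are finitely supported complex sequences $f^l,g^l$, numbers $\sigma_l\in(0,1]$ and complex numbers $\zeta_l$ of modulus $1$, $l=1,\dots,d$, with the following properties.*

(a) *$\langle p_i,x_j\rangle=\sum_lg^l_i\overline{f^l_j}$ for $|i|,|j|\le7N$.*

(b) *For $f=f^l$ and for $f=g^l$,*
$$\|f\|_1\lesssim\sigma_lN^{1/2},\qquad \|Tf-\zeta_lf\|_1\lesssim\sigma_l^{-1}N^{-1/2}.$$

(c) *If $\zeta_l$ is real, so are $f^l$ and $g^l$. The other indices split into pairs with conjugate $\zeta_l$ and equal $\sigma_l$.*

(d) *$\|x_0\|\lesssim N^{-1}\max_l\sigma_l^{-2}$.*

**Proof.** *Step 1: truncation.* By (4.3), $\sum_{|j|\le8N}\|x_j\|\lesssim1$, and there are $a_-\in[-8N,-7N]$ and $a_+\in[7N,8N]$ with $\|x_{a_\pm}\|\le9/N$. Let $\tilde x,\tilde p$ agree with $x,p$ on $[a_-,a_+]$ and vanish elsewhere. Consider the vectors
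$$Z_j=(\tilde x_j,\tilde x_{j+1}),\qquad \Pi_i=(\tilde p_i,-\tilde p_{i+1})$$
of $H\times H$. For $a_-\le i,j<a_+$ we have $\langle\Pi_i,Z_j\rangle=D_{ij}$. By (4.1) and (4.3), the positive parts of these numbers have sum $O(1)$.

Every other nonzero pairing has $i$ or $j$ in $\{a_--1,a_+\}$. The absolute values of these pairings also have sum $O(1)$, by the bounds on $\sum\|x_j\|$ and $\|x_{a_\pm}\|$. Finally, $\sum_{i,j}\langle\Pi_i,Z_j\rangle=0$ by telescoping. Hence
$$\sum_{i,j}|\langle\Pi_i,Z_j\rangle|\lesssim1.$$

Define a norm on $H\times H$ by $|Z|_0=\|Z\|+\sum_i|\langle\Pi_i,Z\rangle|$. By John's theorem [5] there is a quadratic form $L$ with $|Z|_0^2\le L(Z)\le2d\,|Z|_0^2$. Let $|\cdot|_*$ be the norm dual to $L^{1/2}$. Then
$$\sum_jL(Z_j)^{1/2}\lesssim1,\qquad \sum_i|\Pi_i|_*\le2d. \tag{4.4}$$
For the second estimate, bound $|\Pi_i|_*$ by the sum of $|\langle\Pi_i,Z\rangle|$ over an $L$-orthonormal basis, and note that $|Z|_0\le1$ for each basis vector.

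*Step 2: an auxiliary quadratic problem.* Let $V(x)$ be the minimum of $\sum_{t\ge0}L(y_t,y_{t+1})$ over square summable sequences with $y_0=x$. Then $V$ is a positive definite quadratic form, and the minimizer has $y_1=Ax$ for a real linear operator $A$. Denote by $[\cdot,\cdot]$ the inner product of $V$ and by $L(\cdot\,;\cdot)$ that of $L$.

The quadratic form $L(x,y)+V(y)-V(x)$ is nonnegative and vanishes on the graph of $A$. So this graph lies in its kernel:
$$L\big((x,y);(\xi,A\xi)\big)=[x,\xi]-[y,A\xi]. \tag{4.5}$$
Define $q_i$ by $[q_i,\cdot]=\langle\tilde p_i,\cdot\rangle$. Then $[q_i,\xi]-[q_{i+1},A\xi]=\langle\Pi_i,(\xi,A\xi)\rangle$. We complexify $H$, taking inner products linear in the first argument. By (4.4), (4.5) and the Cauchy–Schwarz inequality, both sequences $y=\tilde x$ and $y=q$ satisfy
$$\sum_j\big|[y_j,\xi]-[y_{j+1},A\xi]\big|\lesssim L(\xi,A\xi)^{1/2} \tag{4.6}$$
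for every complex vector $\xi$.

*Step 3: triangularization.* Choose a $V$-orthonormal Schur basis $\xi_1,\dots,\xi_d$, so that
$$A\xi_l=z_l\xi_l+\sum_{t<l}a_{tl}\xi_t.$$
We list the real eigenvalues first and choose the corresponding $\xi_l$ real. Put $\mu_l=1-|z_l|^2$. By (4.5),
$$0<\|\xi_l\|^2\le L(\xi_l,A\xi_l)=1-V(A\xi_l)\le\mu_l. \tag{4.7}$$
The operator $A$ is a contraction for $V$, and so is its compression $A'$ to the span of $\xi_t,\xi_l$ for $t<l$. Therefore
$$0\le\det(I-A'^*A')=\mu_t\mu_l-|a_{tl}|^2.$$

Set $f^l_j=[\tilde x_j,\xi_l]$ and $g^l_j=[q_j,\xi_l]$. Then (a) holds. From (4.6), (4.7) and the bound on $a_{tl}$,
$$\tfrac12\mu_l\|f^l\|_1\le(1-|z_l|)\|f^l\|_1\le\|f^l-\bar z_lTf^l\|_1\lesssim\mu_l^{1/2}\Big(1+\sum_{t<l}\mu_t^{1/2}\|f^t\|_1\Big).$$
The same inequalities hold for $g^l$. Let $\zeta_l=z_l/|z_l|$, with $\zeta_l=1$ if $z_l=0$. By induction on $l$, for $f=f^l$ and $f=g^l$,
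$$\|f\|_1\lesssim\mu_l^{-1/2},\qquad \sup_j|f_j|\le\|Tf-\zeta_lf\|_1\lesssim\mu_l^{1/2}.$$
Since $f$ is supported in $[-8N,8N]$, also $\|f\|_1\lesssim N\mu_l^{1/2}$. Thus (b) holds with
$$\sigma_l=\min\{1,(N\mu_l)^{-1/2}\}.$$
Assertion (c) holds because $A$ is real. Finally, by (4.7),
$$\|x_0\|\le\sum_l|f_0^l|\,\|\xi_l\|\lesssim\max_l\mu_l\le N^{-1}\max_l\sigma_l^{-2}.\qquad\square$$

For $0\le k\le4N$ put
$$\Phi(k)=\Big(\sum_{i=0}^{2N}\|x_{i+k}-x_i\|^2\Big)^{1/2},\qquad M(k)=\sum_{a=-N}^{3N}|B_{a,a+k}|^{1/2}.$$
There are $a\in[-N,0]$ and $b\in[2N,3N]$ for which the corresponding terms of $M(k)$ are at most $M(k)/N$. By (4.2), $\Phi(k)^2\le B_{a,a+k}-B_{b,b+k}$. Together with (4.3) this gives
$$\Phi(k)\le2M(k)/N,\qquad M(k)\lesssim N^{1/2}. \tag{4.8}$$

**Lemma 4.2.** *Let $\kappa\ge2$ and $J\ge0$ be integers, $r=2^{-J}$ and $I=\{l:\sigma_l>r\}$. If $|I|\le2\kappa-1$, then there is a set $\Omega\subset\{0,\dots,2N\}$ such that*
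$$|\Omega|\ge cNr^\kappa,\qquad \Phi(k)\lesssim(J+1)\,rN^{-1/2}\quad(k\in\Omega).$$
*If $|I|\le2\kappa-2$, the factor $J+1$ can be omitted.*

**Proof.** *Step 1: Dirichlet's box principle.* If $|I|=2\kappa-1$, then by Lemma 4.1(c) there is $l_0\in I$ with $\zeta_{l_0}$ real, and we put $I'=I\setminus\{l_0\}$. Otherwise we put $I'=I$, and the restriction $l\ne l_0$ below is void. Let $I''$ contain one index from each conjugate pair in $I'$. Let $\sigma=\min_{l\in I'}\sigma_l$, with $\sigma=1$ if $I'$ is empty.

Classify the integers $k\in[0,r\sigma N]$ by their parity and, for each $l\in I''$, by the position of $\zeta_l^k$ in a partition of the circle into at most $8\sigma_l/r$ arcs of length at most $r/\sigma_l$. Take a largest class and subtract its least element. We obtain a set $\Omega'\subset[0,r\sigma N]$ of even integers with
$$|\zeta_l^k-1|\le r/\sigma_l\quad(l\in I',\ k\in\Omega'),\qquad |\Omega'|\ge c\,r\sigma N\prod_{l\in I''}\frac r{\sigma_l}.$$
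If $|I''|\le\kappa-2$, we use $\sigma\ge r$. If $|I''|=\kappa-1$, then $I'$ consists entirely of pairs, and $\sigma$ cancels one of the denominators. In both cases $|\Omega'|\ge cNr^\kappa$.

Let $k\in\Omega'$, and let $f=f^l$ or $f=g^l$. For $l\in I'$, Lemma 4.1(b) gives
$$\|T^kf-f\|_1\le k\|Tf-\zeta_lf\|_1+|\zeta_l^k-1|\,\|f\|_1\lesssim rN^{1/2}.$$
For $l\notin I$ the same bound follows from $\sigma_l\le r$. For any $k\ge0$ define
$$\nu^k_a=\sum_{l\ne l_0}\big(|f^l_{a+k}-f^l_a|+|g^l_{a+k}-g^l_a|\big).$$
We have shown that
$$\|\nu^k\|_1\lesssim rN^{1/2},\quad k\in\Omega'. \tag{4.9}$$
If $|I|\le2\kappa-2$, then $|B_{a,a+k}|^{1/2}\le\nu_a^k$ by Lemma 4.1(a). In this case (4.8) and (4.9) prove the lemma with $\Omega=\Omega'$.

*Step 2: the remaining real index.* Let $|I|=2\kappa-1$. We claim that
$$2M(2k)\le M(4k)+C\big(\|\nu^k\|_1+kN^{-1/2}\big),\quad 0\le k\le N. \tag{4.10}$$
Fix $a\in[-N,3N]$ and put $t_i=a+ik$ for $0\le i\le4$. For $0\le i,j\le3$ set
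$$F_j=f^{l_0}_{t_{j+1}}-f^{l_0}_{t_j},\qquad G_i=g^{l_0}_{t_{i+1}}-g^{l_0}_{t_i},\qquad R_{ij}=\langle p_{t_{i+1}}-p_{t_i},x_{t_{j+1}}-x_{t_j}\rangle.$$
The numbers $F_j,G_i$ are real. Let $S$ be as in Proposition 2.3 and let $\nu=\sum_{i=0}^3\nu^k_{t_i}$. By Lemma 4.1(a), $|R_{ij}-G_iF_j|\le\nu^2$ and
$$\big|B_{t_it_j}-(F_i+\dots+F_{j-1})(G_i+\dots+G_{j-1})\big|\le\nu^2,\quad 0\le i<j\le4. \tag{4.11}$$
In particular $|B_{t_it_j}|^{1/2}\le4S+\nu$. Put $\psi(y)=\operatorname{sgn}(y)|y|^{1/2}$ and
$$\gamma_a=\sum_{i,j=0}^3\big[\psi(B_{t_it_j})-\psi(B_{t_{i+1}t_{j+1}})\big].$$
Every term is nonnegative by (4.2).

When all four indices in $\langle p_{i'}-p_i,x_{j'}-x_j\rangle$ increase by one, its value changes by
$$E_{i'j'}-E_{i'j}-E_{ij'}+E_{ij}.$$
By (4.2), $0\le E_{ij}\le B_{ij}-B_{i+1,j+1}$. We apply these facts $k$ times and use the inequality
$$y-y'\le(\psi(y)-\psi(y'))(|y|^{1/2}+|y'|^{1/2}),\quad y\ge y'.$$
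For $0\le i,j\le2$ this gives
$$|R_{ij}-R_{i+1,j+1}|\le\sum_{i'=i}^{i+1}\sum_{j'=j}^{j+1}\big(B_{t_{i'}t_{j'}}-B_{t_{i'+1}t_{j'+1}}\big)\le2\gamma_a(4S+\nu).$$
So Proposition 2.3 applies with $\eta=8(\nu+\gamma_a)$. In view of (4.11) it yields
$$2|B_{a,a+2k}|^{1/2}\le|B_{a,a+4k}|^{1/2}+C(\nu+\gamma_a).$$
Now sum over $a$. The terms $\nu$ contribute at most $4\|\nu^k\|_1$. The sum of the $\gamma_a$ telescopes, and by (4.3) it is $O(kN^{-1/2})$. This proves (4.10).

Let $k\in\Omega'$ and $0\le j\le J$. Then $2^jk\le2^jrN\le N$ and $\|\nu^{2^jk}\|_1\le2^j\|\nu^k\|_1$. By (4.9) and (4.10),
$$2^{-j}M(2^{j+1}k)\le2^{-j-1}M(2^{j+2}k)+CrN^{1/2}.$$
Summing over $j$ and using (4.8), we get $M(2k)\lesssim(J+1)rN^{1/2}$. By (4.8), the lemma holds with $\Omega=\{2k:k\in\Omega'\}$. □

**Lemma 4.3.** *Let $\kappa\ge2$ be an integer, and suppose that at most $2\kappa-1$ of the numbers $\sigma_l$ exceed $N^{-1/\kappa}$. Put $\Theta=1$ if at most $2\kappa-2$ of them do, and $\Theta=\log N$ otherwise. Then*
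$$\|x_0\|\lesssim\Theta N^{-1/2-1/\kappa}\quad(\kappa\ge3),\qquad \|x_0\|\lesssim\Theta N^{-1}\log N\quad(\kappa=2).$$

**Proof.** We compare means at successive scales, as in the usual proof of Morrey's inequality. Let $J$ be the largest integer with $2^J\le N^{1/\kappa}$. For $0\le j\le J$ let $\Omega_j$ be the set given by Lemma 4.2 for $r=2^{-j}$, and let $X_j$ be the mean of $x_k$ over $k\in\Omega_j$. By (4.3) and Lemma 4.2,
$$\|X_0\|\le\Big(\frac{72}{N|\Omega_0|}\Big)^{1/2}\lesssim N^{-1},\qquad \|x_0-X_J\|\le\max_{\Omega_J}\Phi\lesssim\Theta N^{-1/2-1/\kappa}.$$
Compare both $X_j$ and $X_{j+1}$ with the mean of $x_{k+k'}$ over $(k,k')\in\Omega_j\times\Omega_{j+1}$. The Cauchy–Schwarz inequality gives
$$\|X_j-X_{j+1}\|\le|\Omega_j|^{-1/2}\max_{\Omega_{j+1}}\Phi+|\Omega_{j+1}|^{-1/2}\max_{\Omega_j}\Phi\lesssim\Theta N^{-1}2^{(j+1)(\kappa/2-1)}.$$
Summation over $j<J$ proves the lemma. □

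**Proof of Theorem 1.4.** The case $d=\infty$ was settled after (4.3). For finite $d$ there are three cases.

First let $d\ge11$ and $\kappa=\kappa_d\ge6$. If all $\sigma_l$ exceed $N^{-1/\kappa}$, then Lemma 4.1(d) gives
$$\|x_0\|\lesssim N^{-1+2/\kappa}\le N^{-1/2-1/\kappa}=N^{-1/\alpha_d}.$$
Otherwise at most $d-1$ of them exceed $N^{-1/\kappa}$. Here $d-1=2\kappa-2$ for odd $d$, and $d-1=2\kappa-1$ for even $d$. By Lemma 4.3, $\|x_0\|\lesssim N^{-1/\alpha_d}$ for odd $d$, and $\|x_0\|\lesssim N^{-1/\alpha_d}\log N$ for even $d$.

Next let $d\in\{1,2,3,5,7,9\}$. Then $d\le2\kappa_d-1$. Lemma 4.3 gives $\|x_0\|\lesssim N^{-1}\log^2N$ for $d\le3$, and $\|x_0\|\lesssim N^{-1/\alpha_d}\log N$ for $d=5,7,9$.

Finally let $d\in\{4,6,8,10\}$. Then $d=2\kappa_{d+1}-2$ and $\kappa_{d+1}\ge3$. Lemma 4.3 gives $\|x_0\|\lesssim N^{-1/\alpha_{d+1}}$.

These estimates hold for every $v\in\mathfrak S$, every solution of (P), and every time at distance at least $9N$ from the ends. Hence $N_d(\epsilon)\le9N$ as soon as the relevant bound on $\|x_0\|$ is at most $\epsilon$. Solving for $N$ and using $\alpha_d\le2$, we obtain (i), (ii) and (iii). □
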